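# Group Sketches: Which Multi-way Counts Have Dimension-free One-scan Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sketches for multi-way contingency tables. Each of $m$ data rows, over a fixed finite alphabet, is sketched separately, and we ask whether any of the $D$ columns falls outside a given set $Z$ of cells. Suppose the sketches are computed in one scan, in a column order common to all rows. We prove, for every $m$, that a size independent of $D$ is possible if and only if $Z$ is cut out by a coset in a product of finite groups. The number of columns outside $Z$ can then be estimated with relative error $\epsilon$ from $\tilde O(\epsilon^{-2}\log D)$ bits per row.

For arbitrary sketches, and even for interactive protocols, we prove that a coset in possibly infinite groups is necessary. This gives an exact characterization when $Z$ is pairwise connected or the data are 0/1.

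Noncommutative groups cannot be avoided. For one six-way count, eight bits per row decide whether the count is zero. Every composable sketch, including random projections and Conditional Random Sampling with all margins, needs $\Omega(D)$ bits.

## 1. Introduction

We develop a sketch for multi-way counts in which each row multiplies labels of its entries in a finite group. The group need not be commutative, so the sketch depends on the order of the columns even though the counts do not.

Li, Church and Hastie (2006) compared two ways of sketching the rows of a data matrix. Random projections estimate pairwise distances with a relative error that does not depend on the dimension. Their Conditional Random Sampling (CRS) also handles multi-way tables, but its accuracy depends on the data, and it can miss rare cells. They reduced its error by using the margins of the table.

Their comparison suggests two questions. Which multi-way statistics admit the kind of guarantee that random projections give? And can separately sketched rows supply anything beyond samples, projections and margins?

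Consider a matrix with $m\ge2$ rows and $D$ columns, where row $i$ has entries in a finite alphabet $X_i$. Each column is a *cell* of $X_1\times\dots\times X_m$. For a nonempty set $Z$ of cells, let

$$d_Z=\#\{\text{columns that are not in } Z\}.$$

Examples are the Hamming distance, the size of an $m$-way intersection, and any entry of a joint histogram. An estimate with relative error below one must at least *test* $Z$, that is, decide whether $d_Z=0$. A test is *dimension-free* if its sketch size is bounded independently of $D$.

Our answers depend on whether the symbols of each row can be labeled by group elements so that the cells of $Z$, and no others, fall in one coset. Table 1 summarizes them, and Section 2 gives the definitions.

**Table 1:** When $Z$ has a dimension-free test.

| Sketches allowed | Condition on $Z$ | Result |
|---|---|---|
| One-scan, common column order | If and only if $Z$ has a labeling by finite groups | Theorem 2 |
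| Arbitrary or interactive | Only if $Z$ has a labeling by some groups | Theorem 3 |
| Arbitrary or interactive, with $Z$ pairwise connected or 0/1 data | If and only if $Z$ has a labeling by finite nilpotent groups | Corollary 4 |
| Composable, with the zero column in $Z$ | If and only if $Z$ has a labeling by finite abelian groups; otherwise $\Omega(D)$ bits | Theorem 5 |

Two limitations should be noted. Theorems 2 and 3 show that the sketch size is unbounded, but they give no useful growth rate. Also, for arbitrary sketches, we do not decide the sets, if any exist, that have only infinite labelings.

Section 2 presents the procedure and Section 3 reviews earlier work. Section 4 treats one-scan sketches, and Section 5 removes the one-scan restriction. Section 6 compares group sketches with sampling and projections. The two longer proofs are in the appendices.

## 2. The Sketching Procedure

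### 2.1 The Model

A *$k$-bit sketch* maps each row to one of $2^k$ values. The map may depend on the row index and on a shared random seed. A decoder sees the $m$ values and the seed. A test must be correct with probability at least $2/3$ on every matrix. The alphabets and $Z$ are fixed, and all constants may depend on them.

A sketch is *one-scan* if each row is read once with $k$ bits of memory, and its sketch is the final memory state. The columns are read in an order common to all rows. This order may depend on the seed. The update rule may depend on the seed, the row and the column.

### 2.2 Labelings

A *labeling* consists of groups $G_i$ and arbitrary maps $\phi_i:X_i\to G_i$. A cell $z$ has the label $\phi(z)=(\phi_1(z_1),\dots,\phi_m(z_m))$. Consider the *alternating products*

$$\phi(z^1)\,\phi(z^2)^{-1}\,\phi(z^3)\cdots\phi(z^t),\qquad t\text{ odd},\quad z^1,\dots,z^t\in Z. \tag{1}$$

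Fix $z^0\in Z$. The products (1) form the coset $H\phi(z^0)$, where $H$ is generated by the elements $\phi(z)\phi(z')^{-1}$ with $z,z'\in Z$. The labeling *separates* a cell $e$ if $\phi(e)$ is outside this coset. It is a *labeling of $Z$* if it separates every $e\notin Z$.

We use three simple facts.

1. Replacing $\phi_i(a)$ by $\phi_i(a)\phi_i(z^0_i)^{-1}$ does not change which cells are separated. So we may *normalize* $\phi(z^0)=1$, and the coset becomes $H$.
2. Labelings can be combined by direct products. Hence, if $Z$ has no labeling by finite groups, some single cell $e\notin Z$ is separated by no finite labeling. The same holds for finite abelian groups and for arbitrary groups.
3. If some symbol $e_i$ occurs in row $i$ of no cell of $Z$, then its indicator in $\mathbb Z/2$ separates $e$. In lower bounds we therefore discard the symbols that do not occur in $Z$.

### 2.3 The Group Sketch

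Take a normalized labeling of $Z$ by finite groups. The seed selects each column independently with probability $1/2$. Row $i$ multiplies the labels of its selected entries from left to right and stores the product in $G_i$. The decoder reports $d_Z=0$ if the tuple of products lies in $H$.

**Proposition 1.** *If $Z$ has a labeling by finite groups, then it has a dimension-free one-scan test that never errs when $d_Z=0$. For $0<\epsilon\le1/2$, there is also a one-scan sketch of $O(\epsilon^{-2}\log(1/\epsilon)\log D\log\log D)$ bits that estimates $d_Z$ within a factor $1\pm\epsilon$ with probability $2/3$.*

*Proof.* We use the random subproduct argument of Babai et al. (1995). If $d_Z=0$, every factor lies in $H$. Otherwise let $g\notin H$ be the label of the first column outside $Z$, and fix all other selections. The product is $hw$ or $hgw$, where $h\in H$. These cannot both lie in $H$, so the test rejects with probability at least $1/2$. Two repetitions suffice.

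For estimation we use standard subsampling. For $q=2^{-s}$ with $1\le s\le\lceil\log_2D\rceil+1$, keep each column with probability $q$. No column outside $Z$ is kept with probability $(1-q)^{d_Z}$.

Use $O(\epsilon^{-2}\log\log D)$ subsamples for each $q$, and test each subsample $O(\log(1/\epsilon))$ times. By Hoeffding's inequality, with probability $2/3$ all the values $(1-q)^{d_Z}$ are then estimated within $c\epsilon$, for a small constant $c$.

If $d_Z\ge1$, some $q$ has $1/4<qd_Z\le1/2$, and then $(1-q)^{d_Z}\in[0.5,0.78]$. Take any estimate $\hat p\in[0.4,0.9]$ and output $\ln\hat p/\ln(1-q)$, which has relative error $O(c\epsilon)$. If there is no such estimate, output $0$. ∎

## 3. Brief Introduction to Earlier Work

For two rows, Guha, Indyk and McGregor (2008) gave obstructions to sketching coordinate-wise sums. Andoni, Krauthgamer and Razenshteyn (2018) characterized the sketchable norms. Testing whether two sets intersect needs $\Omega(D)$ bits (Kalyanasundaram and Schnitger, 1992). For streams with unrestricted insertions and deletions, Li, Nguyen and Woodruff (2014) showed that linear sketches are essentially optimal.

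Our algebraic conditions come from constraint satisfaction, where they are studied as group and Mal'tsev embeddings (Lagerkvist and Wahlström, 2020). The closest work is that of Brakensiek, Guruswami, Jansen, Lagerkvist and Wahlström (2025). They introduced the Catalan identities, which express the cancellations in (1). They also found a six-ary relation on three symbols that embeds in the Pauli group but in no abelian group.

The algebra behind our example in Section 6.2 is theirs, and our contribution there is the consequence for sketching. Brakensiek, Guruswami and Putterman (2026) show that abelian and noncommutative cancellation already differ for 4-uniform hypergraphs.

The same cancelling words govern perfect commuting-operator strategies for XOR games (Bene Watts et al., 2019; Bene Watts and Helton, 2020). Braverman and Minzer (2026) use them, through a Cauchy–Schwarz argument, to study parallel repetition. Theorem 3 is close in spirit to their work. Our proof does not use theirs, and we have not determined whether their method gives a growth rate in our setting.

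## 4. The Characterization for One-scan Sketches

A one-scan sketch may forget, restart, or use different rules at different columns. None of this enlarges the class of sets with dimension-free tests.

**Theorem 2.** *For every $m$ and all finite alphabets, $Z$ has a dimension-free one-scan test if and only if it has a labeling by finite groups.*

Proposition 1 gives one direction. The other direction, and the lower bound of Section 6, start from the following experiment.

Fix a cell $e\notin Z$ and draw the columns independently and uniformly from $Z$. Let $M$ be the tuple of sketches, and let $M^{(j)}$ be this tuple after column $j$ is replaced by $e$. Write $\mathrm{TV}$ for the total variation distance between laws, with the seed fixed. Every correct test satisfies

$$\mathrm E_{\rm seed}\ \frac1D\sum_{j=1}^D\mathrm{TV}(M^{(j)},M)\ \ge\ \frac13. \tag{2}$$

We also use Pinsker's inequality in the following form. If $\zeta$ is uniform on $Z$ and mutual information is measured in bits, then

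$$\mathrm{TV}\big((Y\mid\zeta=z),\,Y\big)\le\sqrt{|Z|\,I(\zeta;Y)}\qquad\text{for every } z\in Z. \tag{3}$$

The proof finds a scale at which the scan usually stops merging memory states. At that scale the symbols act by bijections, which form a finite labeling. By (3), all cells of $Z$ have nearly the same effect on the law of the state, and so does any bounded alternating product of them. If $e$ is such a product, (2) fails. Appendix A gives the details.

## 5. Removing the One-scan Restriction

An arbitrary sketch has no update rule from which to extract a group. The coset condition is still necessary.

**Theorem 3.** *If $Z$ has a dimension-free test of any kind, then it has a labeling by possibly infinite groups. The same holds if the rows may exchange messages interactively, with total communication bounded independently of $D$.*

The proof, in Appendix B, constructs blocks of columns that behave like inverses of one another. It uses the density Hales–Jewett theorem.

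In two cases we can make the groups finite. Call $Z$ *pairwise connected* if, for all $i\ne i'$, the bipartite graph with edges $\{(z_i,z_{i'}):z\in Z\}$ is connected on the symbols that occur.

**Corollary 4.** *Suppose that $Z$ is pairwise connected, or that every alphabet is $\{0,1\}$. Then the following are equivalent.*

1. *$Z$ has an interactive test with bounded total communication.*
2. *$Z$ has a dimension-free one-scan test.*
3. *$Z$ has a labeling by finite nilpotent groups of class at most $\max(1,m-2)$. For 0/1 data the groups can be taken abelian.*

*Proof.* Only the implication from 1 to 3 remains. Fix $e\notin Z$ and discard unused symbols. Let $\phi_i(z^0_i)=1$, and let the other symbols of row $i$ freely generate a group $F_i$. Every normalized labeling is a homomorphic image of this one, so Theorem 3 gives $\phi(e)\notin H$.

For 0/1 data each $F_i$ is cyclic. Hence $\phi(e)$ remains outside $H$ modulo a suitable integer.

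Now let $Z$ be pairwise connected. We use a standard commutator argument for subdirect products. If $z,z'\in Z$ agree in row $i'$, then $\phi(z)\phi(z')^{-1}$ is trivial in coordinate $i'$. By connectivity, the $i$-th coordinates of these elements generate $F_i$. So for each $g\in F_i$ and $i'\ne i$, some $h\in H$ has $h_i=g$ and $h_{i'}=1$.

Take the iterated commutator of $m-1$ such elements, one for each $i'\neq i$. It is trivial outside coordinate $i$. Therefore $H$ contains $\prod_i\gamma_{m-1}(F_i)$, where $\gamma$ denotes the lower central series. The cell $e$ is thus still separated in $\prod_iF_i/\gamma_{m-1}(F_i)$.

In a finitely generated nilpotent group, an element outside a subgroup remains outside it in some finite quotient (Mal'cev, 1958). Intersecting the kernel of that quotient with each factor gives a finite labeling, of the stated class, that separates $e$. Take the product over all $e\notin Z$. ∎

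## 6. Theoretical Comparisons With Sampling and Random Projections

### 6.1 Composable Sketches

Suppose that each alphabet contains a symbol $0$, as in sparse data. A $k$-bit sketch is *composable* if the sketch of a row $u_i$ is

$$\sum_{j=1}^D v_{i,j}(u_{i,j}),\qquad v_{i,j}(0)=0,$$

computed in a commutative monoid with at most $2^k$ elements. The monoid and the values $v_{i,j}$ may depend on the seed.

Random projections stored to finite precision are composable. So are marginal histograms and min-wise sketches. CRS is composable too, because two truncated postings lists are combined by merging and truncating again. Any combination of these sketches is composable.

**Theorem 5.** *Let $Z$ contain the zero column. If $Z$ has a labeling by finite abelian groups, then it has a dimension-free composable test. Otherwise every composable test needs $\Omega(D)$ bits.*

*Proof.* The first claim is Proposition 1 with $z^0=0$.

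For the second, take $e\notin Z$ that no finite abelian labeling separates. In each row, label $0$ by $0$ and the other symbols by a basis of a free abelian group. Then $\phi(e)$ lies in the integer span of $\phi(Z)$, since otherwise reduction modulo some integer would separate $e$.

Write $v_j(z)=(v_{i,j}(z_i))_{i\le m}$. It follows that there are cells $a^1,\dots,a^p,b^1,\dots,b^q\in Z$ such that, for every seed and every $j$,

$$v_j(e)+\sum_{s\le p}v_j(a^s)=\sum_{s\le q}v_j(b^s). \tag{4}$$

Fix the seed and draw the columns $\zeta_1,\dots,\zeta_D$ independently and uniformly from $Z$. Put $\delta_j=\sqrt{|Z|\,I(\zeta_j;M)}$. By independence, $\sum_jI(\zeta_j;M)\le mk$, so the average of the $\delta_j$ is at most $\sqrt{|Z|mk/D}$.

Let $Y$ be the tuple of sketches with column $j$ set to zero. Applying (3) to $z$ and to $0$ gives $\mathrm{TV}(Y+v_j(z),Y)\le2\delta_j$ for all $z\in Z$. Adding a fixed element cannot increase total variation, so (4) gives

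$$\mathrm{TV}(Y+v_j(e),Y)\le2(p+q)\delta_j.$$

These are the sketches of matrices with $d_Z=1$ and $d_Z=0$. Averaging over $j$ and the seed gives $1/3\le2(p+q)\sqrt{|Z|mk/D}$. ∎

### 6.2 An Example: Rankings of Three Items

Let each column be either zero or a permutation $\pi$ of $\{1,2,3\}$, written in six rows as

$$\big(\pi(1),\pi(2),\pi(3),\pi^{-1}(1),\pi^{-1}(2),\pi^{-1}(3)\big).$$

Three rows record the item at each rank, and three record the rank of each item. Let $n_\pi$ be the number of columns equal to $\pi$.

**Theorem 6.** *On such matrices, a deterministic one-scan sketch of four bits per row determines all six counts $n_\pi$ modulo 2. For any given $\pi$:*

- *eight bits per row test whether $n_\pi=0$;*
- *$\tilde O(\epsilon^{-2}\log D)$ bits per row estimate $n_\pi$ within a factor $1\pm\epsilon$;*
- *every composable sketch that tests whether $n_\pi=0$ needs $\Omega(D)$ bits.*

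*Proof.* Each row stores the parities of its numbers of 1s, 2s and 3s. It also stores the parity of its number of *inversions*,

$$\mathrm{inv}_i=\#\{j<j':\ u_{i,j}>u_{i,j'}>0\}.$$

On reading a nonzero symbol, the row adds the parities of the larger symbols to this fourth bit. This is multiplication in the 16-element Pauli group.

Consider a column $\pi$ that precedes a column $\sigma$. Put $\tau=\sigma\pi^{-1}$ and $f(\tau)=\#\{c:\tau(c)<c\}$. The pair contributes $f(\tau)$ inversions to the first three rows and $f(\pi^{-1}\tau^{-1}\pi)$ to the last three.

The function $f$ is $0$ on the identity, $1$ on transpositions, and $1$ and $2$ on the two 3-cycles. If $\tau$ is a 3-cycle, then $\pi^{-1}\tau^{-1}\pi$ equals $\tau^{-1}$ for even $\pi$ and $\tau$ for odd $\pi$. So the total contribution is odd exactly when $\pi$ and $\sigma$ are distinct even permutations. Writing $n_1,n_2,n_3$ for the counts of the even permutations, we get

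$$\sum_{i=1}^6\mathrm{inv}_i\equiv n_1n_2+n_1n_3+n_2n_3\pmod2. \tag{5}$$

An even $\pi$ and an odd $\sigma$ agree at exactly one rank, and no other permutation has that item at that rank. The margins therefore give $n_\pi+n_\sigma$ modulo 2 for all nine such pairs. In particular they give $a=n_2-n_1$ and $b=n_3-n_1$ modulo 2.

The right side of (5) is congruent to $n_1+ab$. This determines the parity of $n_1$, and then of all six counts.

On a random half of the columns, a positive count is odd with probability $1/2$. Two repetitions give the test. The subsampling argument of Proposition 1 gives the estimate.

For the lower bound, let $e=\pi$, and let $Z$ consist of zero and the other five permutations. In every row, the three even permutations together show each of 1, 2, 3 once, and so do the three odd ones. Hence (4) holds with $p=2$ and $q=3$. The proof of Theorem 5 uses only columns in $Z\cup\{e\}$, so it applies here. ∎

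The margins of this table leave one degree of freedom. Identity (5) recovers its parity from one additional bit per row.

## 7. Conclusion

Among one-scan sketches with a common column order, group sketches test every set that can be tested with bounded memory. When the zero column is in $Z$, composable sketches reach exactly the abelian cases. The gap between the two classes can be as large as eight bits against $\Omega(D)$ bits.

Two questions are left unsettled here. The first is whether an infinite labeling can always be replaced by a finite one. Brakensiek et al. (2025) raise the corresponding question for Mal'tsev embeddings. By Theorem 3, a positive answer would extend Theorem 2 to all sketches. The second is whether the lower bounds in Theorems 2 and 3 can be made linear in $D$.

## Appendix A. Analysis of One-scan Sketches

We prove the remaining direction of Theorem 2. Let $e\notin Z$ be separated by no finite labeling. Fix $k$ and put $K=2^k$. We show that (2) fails for large $D$.

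**Constants.** Put $t_0=2(K!)^m$. Consider any labeling by symmetric groups of degree at most $K$. Its subgroup $H$ has at most $(K!)^m$ elements, and each is a product of fewer than $|H|$ generators. So $\phi(e)$ is an alternating product with at most $t_0$ factors.

The same holds if the labels in row $i$ are bijections between two fixed sets of equal size at most $K$. To see this, identify the two sets by a fixed bijection.

Choose integers $r$ and then $S$ such that

$$t_0\sqrt{|Z|mk/r}\le\frac1{10},\qquad |Z|^r(r+1)\frac{mK}{S}\le\frac1{10}.$$

Let $\ell_0=1$ and $\ell_{s+1}=(r+1)\ell_s+r$. Fix the seed, number the columns in scan order, and draw them independently and uniformly from $Z$. All $o(1)$ terms below tend to zero as $D\to\infty$, uniformly in the seed.

**Choosing a scale.** Reading an interval $J$ of row $i$ defines a map $T_{i,J}$ from memory states to memory states. Let $\rho(J)=\sum_i|\mathrm{im}\,T_{i,J}|$. Enlarging $J$ cannot increase any term of this sum.

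Let $u$ be uniform on $\{1,\dots,D-\ell_S\}$, and let $a_s=\mathrm E\,\rho([u,u+\ell_s))$. This sequence is nonincreasing and lies in $[0,mK]$. So some $s<S$ has $a_s-a_{s+1}\le mK/S$.

Split $J=[u,u+\ell_{s+1})$, in order, as

$$C_0,\ j_1,\ C_1,\ \dots,\ j_r,\ C_r,$$

where each $C_t$ has length $\ell_s$ and each $j_t$ is a single column. Each $C_t$ is a bounded translate of $C_0$, so $\mathrm E\rho(C_t)=a_s+o(1)$. Since $\rho(C_t)-\rho(J)$ is a nonnegative integer,

$$\Pr[\rho(C_t)\ne\rho(J)]\le mK/S+o(1).$$

Let $W$ consist of $u$ and all columns other than $j_1,\dots,j_r$. Call $W$ *good* if $\rho(C_t)=\rho(J)$ for every $t$ and for all $|Z|^r$ values of the omitted columns. Each such value has conditional probability $|Z|^{-r}$. By the choice of $S$, $W$ is good with probability at least $9/10-o(1)$.

**The bijections.** Condition on a good $W$. The sets $Q_{i,t}=\mathrm{im}\,T_{i,C_t}$ are now fixed. For each $i$, they all have the size of $\mathrm{im}\,T_{i,J}$.

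Let $g_{i,t}(a):Q_{i,t-1}\to Q_{i,t}$ be the effect of reading $a$ at $j_t$ and then reading $C_t$. The map $T_{i,J}$ is $T_{i,C_0}$ followed by these $r$ maps. Its image has full size, so each of them is a bijection. This holds for every symbol $a$, because every symbol occurs in a cell of $Z$. For a cell $z$, write $g_t(z)=(g_{i,t}(z_i))_{i\le m}$.

Let $Y_t$ be the joint state of the rows after $C_t$, and let $\zeta_t$ be column $j_t$. Then $Y_t=g_t(\zeta_t)Y_{t-1}$, and $\zeta_t$ is independent of $Y_{t-1}$. Therefore

$$I(\zeta_t;Y_t)=\mathrm H(Y_t)-\mathrm H(Y_{t-1}),$$

where $\mathrm H$ is entropy. These terms sum to at most $mk$. So the numbers $\delta_t=\sqrt{|Z|\,I(\zeta_t;Y_t)}$ have average at most $\sqrt{|Z|mk/r}$.

**Replacing a column by $e$.** By (3), for every $z\in Z$ the map $g_t(z)$ carries the law of $Y_{t-1}$ to within $\delta_t$ of the law of $Y_t$. As it is a bijection, its inverse carries the law of $Y_t$ to within $\delta_t$ of the law of $Y_{t-1}$.

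The map $g_t(e)$ is an alternating product of at most $t_0$ of these maps. Hence

$$\mathrm{TV}\big(g_t(e)Y_{t-1},\,Y_t\big)\le t_0\delta_t.$$

The rest of the scan cannot increase this distance. Average over $t$ and $W$, and note that $j_t$ is within $o(1)$ of a uniform column. This gives

$$\frac1D\sum_j\mathrm{TV}(M^{(j)},M)\le\frac15+o(1)$$

for every seed, which contradicts (2). ∎

## Appendix B. Analysis of Arbitrary Sketches

We prove Theorem 3. A bounded interactive protocol yields a bounded sketch, since each row can list its replies to all possible partial transcripts.

Given the seed, the decoder is one of boundedly many functions. We append its description to the sketch of row 1. We may therefore assume that sketches take values in a fixed set $[K]$, and that the decoder depends on neither the seed nor $D$. We say that it *accepts* when it reports $d_Z=0$.

Suppose that such a test exists for every $D$, but that some $e\notin Z$ is separated by no labeling. Label the symbols of each row by free generators. Then there are $z^1,\dots,z^T\in Z$, with $T$ odd, such that in each row

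$$z^1_i\,z^2_i\cdots z^T_i\ \text{ reduces to }\ e_i\ \text{ by deleting adjacent equal pairs.} \tag{6}$$

### B.1 Monochromatic Lines With Nearly Uniform Points

Let $A$ be a finite set and $\alpha\in A$. Take a uniform word in $A^d$ and overwrite a uniform position by $\alpha$. Relative to the uniform law, the result has density $|A|N_\alpha/d$, where $N_\alpha$ counts the letters $\alpha$. This density has variance $(|A|-1)/d$, so

$$\text{the overwritten word is within } \sqrt{|A|/d}\ \text{ of uniform in total variation.} \tag{7}$$

A *$d$-dimensional subspace* of $A^n$ is given by a word over $A$ and $d$ variables, each of which occurs. Its points are obtained by substituting letters for the variables. A *line* $\ell$ has one variable $*$, and its points are written $\ell(\alpha)$.

We use the multidimensional density Hales–Jewett theorem (Furstenberg and Katznelson, 1991; Polymath, 2012). It states that for all $A$, $d$ and $\delta>0$, and all large $n$, every subset of $A^n$ of density at least $\delta$ contains a $d$-dimensional subspace.

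**Lemma 7.** *For every $A$, $c$ and $\eta>0$ there is an $n$ with the following property. Every coloring of $A^n$ with $c$ colors admits a probability distribution on monochromatic lines $\ell$ such that, for each $\alpha\in A$, the point $\ell(\alpha)$ is within $\eta$ of uniform.*

*Proof.* Choose $d$ with $\sqrt{|A|/d}\le\eta/2$, and take $n$ large. From each color class, remove $d$-dimensional subspaces until the remainder has density below $\eta/(2c)$. The removed subspaces are disjoint, have equal size, and cover all but an $\eta/2$ fraction of $A^n$.

Pick one of them uniformly. Let a uniformly chosen variable be $*$, and fix the other variables uniformly. The claim follows from (7). ∎

### B.2 Patterns

A *pattern* in $n$ variables is a tuple $U=(U_1,\dots,U_m)$ of maps $U_i:X_i^n\to[K]$. For a fixed seed, the sketch is a pattern whose variables are the columns.

We may substitute for a variable either another variable or a cell $z$. In the second case row $i$ receives $z_i$. We write $U[x\leftarrow\alpha]$ for such a substitution. There are finitely many patterns in a given finite set of variables, so every sequence of laws on them has a convergent subsequence.

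A *family of order $t$* gives, for each $L\ge1$, a random pattern $U$ in the variables $x_1,\dots,x_t,y_1,\dots,y_L$ with three properties.

- **(F1)** The law of $U[x_t\leftarrow y_j]$ does not depend on $j$.
- **(F2)** Almost surely, for every $s<t$ and every row $i$, the value of $U_i$ is unchanged when arguments $x_s=x_{s+1}=b$ are replaced by $x_s=x_{s+1}=b'$.
- **(F3)** If fixed cells of $Z$ are substituted for all variables, the decoder accepts with probability at least $2/3$. If $e$ is substituted for $x_1$ and fixed cells of $Z$ for the rest, it accepts with probability at most $1/3$.

**A family of order 1 exists.** Fix $L$ and let $A=Z\cup\{y_1,\dots,y_L\}$. Take the test on $D$ columns with a random seed. Replace one uniformly chosen column by $x_1$, and replace the other columns by independent uniform elements of $A$.

Property (F3) holds because the test is correct, and (F2) is empty. By (7), property (F1) holds up to total variation $2\sqrt{|A|/D}$. Take a subsequential limit as $D\to\infty$.

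**A family of order $T$ cannot exist.** By (F2), an adjacent equal pair can move past any symbol without changing the value of $U_i$:

$$(b,b,c)\to(c,c,c)\to(c,b,b).$$

Follow the reduction (6). Instead of deleting each pair, move it to the right end and change its symbols to $z^0_i$. Doing this in every row gives, almost surely and for all values of $y$,

$$U(z^1,\dots,z^T,y)=U(e,z^0,\dots,z^0,y).$$

This contradicts (F3).

Theorem 3 therefore follows from the next lemma.

### B.3 Adding an Inverse

**Lemma 8.** *If a family of order $t$ exists, then so does a family of order $t+1$.*

*Proof.* Fix $L$ and $\eta>0$, and let $A=Z\cup\{y_1,\dots,y_L\}$. Take $n$ from Lemma 7, with the patterns in $x_1,\dots,x_{t-1},y_1,\dots,y_L$ as the colors. Introduce variables $w_1,\dots,w_n$ and put $B=A\cup\{w_1,\dots,w_n\}$.

For large $N$, draw $U$ from the given family, and call its variables $x_1,\dots,x_t,v_1,\dots,v_N$. Independently draw $\sigma$ uniformly from $B^N$. For $\beta\in B$, define

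$$U^\beta=U[v\leftarrow\sigma,\ x_t\leftarrow\beta].$$

This pattern colors each $a\in A^n$ by $U^\beta[w\leftarrow a]$. Let $p(\ell\mid U^\beta)$ be the distribution on lines that Lemma 7 gives for this coloring.

**The new pattern.** For a line $\ell$, let $|\ell|$ be the number of positions $h$ with $\ell_h=*$. Define

$$U'_\ell=U[v\leftarrow\sigma][w\leftarrow\ell(x_{t+1})],$$

which is a pattern in $x_1,\dots,x_{t+1},y_1,\dots,y_L$. Define a nonnegative measure $\nu$ on such patterns by

$$\nu(f)=\sum_\ell\frac1{|\ell|}\sum_{h:\ \ell_h=*}\mathrm E\big[p(\ell\mid U^{w_h})\,f(U'_\ell)\big]. \tag{8}$$

Every pattern in the support of $\nu$ satisfies (F2). For $s<t$ this is inherited from $U$. For $s=t$, note that $\ell_h=*$ implies

$$U'_\ell[x_t\leftarrow z,\ x_{t+1}\leftarrow z]=U^{w_h}[w\leftarrow\ell(z)]\qquad(z\in Z).$$

When $p(\ell\mid U^{w_h})>0$, the line is monochromatic, so the right side does not depend on $z$. Every symbol occurs in some cell of $Z$, so (F2) follows.

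**Changing the weight.** Fix $\alpha\in A$, a line $\ell$, and a position $h$ with $\ell_h=*$. Let $\tau\in A^N$ be the word obtained from $\sigma$ by the substitution $w\leftarrow\ell(\alpha)$. For $\beta\in\{w_h,\alpha\}$, put

$$\Phi_\beta=\mathrm E\big[p(\ell\mid U^\beta)\ \big|\ U,\tau\big].$$

We claim that

$$\mathrm E(\Phi_{w_h}-\Phi_\alpha)^2\to0\qquad\text{as }N\to\infty. \tag{9}$$

Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $\tau$, with $(\sigma,\sigma')$ independent of $U$. For $\beta,\beta'\in\{w_h,\alpha\}$,

$$\mathrm E\,\Phi_\beta\Phi_{\beta'}=\mathrm E\Big[p\big(\ell\mid U[v\leftarrow\sigma,x_t\leftarrow\beta]\big)\ p\big(\ell\mid U[v\leftarrow\sigma',x_t\leftarrow\beta']\big)\Big].$$

The pairs $(\sigma_j,\sigma'_j)$ are independent and identically distributed. The substitution sends both $w_h$ and $\alpha$ to $\alpha$, so each of the four values $(\beta,\beta')$ has a fixed positive probability. With probability $1-o(1)$, all four values occur.

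Condition on such $\sigma$ and $\sigma'$, and choose $j$ with $(\sigma_j,\sigma'_j)=(\beta,\beta')$. The two patterns in the last display are then $V[v\leftarrow\sigma]$ and $V[v\leftarrow\sigma']$, where $V=U[x_t\leftarrow v_j]$. By (F1), the law of $V$ does not depend on $j$. So the four moments $\mathrm E\,\Phi_\beta\Phi_{\beta'}$ agree up to $o(1)$, which proves (9).

**Substituting for the new variable.** Let $g$ be a $[0,1]$-valued function of patterns in $x_1,\dots,x_t,y_1,\dots,y_L$. Apply (8) to $f(U')=g(U'[x_{t+1}\leftarrow\alpha])$.

In the term for $\ell$, we have $f(U'_\ell)=g(U[v\leftarrow\tau])$, which is a function of $(U,\tau)$. So (9) lets us replace $U^{w_h}$ by $U^\alpha$ in the weight, at a cost of $o(1)$. The number of terms does not depend on $N$, and therefore

$$\nu(f)=\sum_\ell\mathrm E\Big[p(\ell\mid U^\alpha)\ g\big(U[v\leftarrow\sigma][w\leftarrow\ell(\alpha)]\big)\Big]+o(1).$$

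Given $U$ and $\sigma$, the point $\ell(\alpha)$ in this sum is within $\eta$ of uniform. Thus, with $a$ uniform on $A^n$ and independent of $(U,\sigma)$,

$$\Big|\,\nu(f)-\mathrm E\,g\big(U[v\leftarrow\sigma][w\leftarrow a]\big)\Big|\le\eta+o(1). \tag{10}$$

Let $\eta\to0$, choosing $N$ for each $\eta$ so that the $o(1)$ term is at most $\eta$. Pass to a subsequential limit of $\nu$. Taking $g=1$ in (10) shows that the limit is a probability law, and it still satisfies (F2).

The expectation in (10) does not depend on $\alpha$. Taking $\alpha=y_j$ gives (F1).

Finally, take $\alpha\in Z$ and substitute fixed cells for the remaining variables as in (F3). In the expectation in (10), this substitutes cells of $Z$ for all the $v_j$, independently of $U$. So (F3) for $U$ gives (F3) for the limit. ∎
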